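# The Exchange Rate between Revenue and Surplus in Personalized Pricing with Group Fairness Constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group fairness constraint on personalized prices costs the seller revenue, and experiments suggest that customers gain as it is tightened. We ask for which demand models this holds in every market. We use the formulation of Chen, Xu, Zhao and Zhou, in which the total variation distance between any two groups' price distributions is at most a fraction $\delta$ of its unconstrained value. Prices are continuous, purchase volumes are arbitrary, and revenue curves are smooth and single-peaked, with nondegenerate peaks that fill an open interval.

We prove a dichotomy. Either each unit of lost revenue becomes exactly $\kappa$ units of customer surplus, with the same $\kappa$ in all markets, or there are three-group markets in which this exchange rate between two values of $\delta$ is arbitrarily negative. Linear demand with no customer priced out has $\kappa=3/2$. Exponential and logistic demand fall in the second case, however narrow their parameter range. For two groups and demand curves spanning a two-dimensional space, we find sharp finite bounds on the rate. For linear demand with no customer priced out, we also give an exact formula under the earth mover's distance.

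**KEYWORDS:** personalized pricing, statistical parity, customer surplus, price discrimination

## 1 INTRODUCTION

A regulator who imposes statistical parity on personalized prices must decide how strict to be. A stricter rule can only lower the seller's revenue. Its effect on customers is less clear, because the seller complies by raising some prices and lowering others.

Chen et al. [2] formulate this problem with a fairness degree $\delta$ and a feature-dependent purchase volume for each customer. In their experiments with two groups, linear demand and total variation distance (TVD), customer surplus and social welfare rise as $\delta$ falls. They report broadly similar findings for other demand models, more groups, and the earth mover's distance (EMD).

In this paper, we study the *exchange rate*: the surplus that customers gain per unit of revenue that the seller loses when $\delta$ is lowered. We work with continuous prices and smooth single-peaked revenue curves (Assumption 1). We make three contributions.

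- We characterize the demand families for which a stricter TVD constraint never reduces surplus, and those for which it never reduces welfare. Both properties force a single exchange rate, independent of the market and of $\delta$. Without a single rate, three groups suffice to make the rate unbounded in both directions (Theorem 1).
- For two groups and families spanning a two-dimensional space, we find the best possible bounds on the rate (Theorem 2). They show that the characterization needs three groups.
- For linear demand with no customer priced out, we prove that surplus and welfare are monotone in $\delta\in(0,1)$ for any number of groups and both metrics. At the same positive revenue loss, EMD gives customers strictly more than TVD (Theorem 3).

### 1.1 Related Literature

Three lines of work are relevant.

**Welfare effects of price discrimination.** The classical comparison is between a uniform price and full discrimination. The linear case goes back to Pigou [12], and the ratio $3/2$ is a standard calculation in that comparison. Cowan [4, 5] treats logistic and other demands.

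The closest result to ours is by Farboodi, Haghpanah and Shourideh [6]. They characterize when every refinement of a market segmentation lowers surplus: the demand curves must be combinations of two base curves that satisfy an inequality. Lowering $\delta$ can break up old segments while forming new ones, so their theorem does not compare two binding fairness degrees. We show that their inequality must be strengthened for two groups and that three groups require an identity. Our multiplier on the seller's first-order condition is a device used in [6, 11].

**Fairness in personalized pricing.** Cohen et al. [3] study welfare along a fairness path when each group has one price. Kallus and Zhou [9] constrain mean prices. Strack and Yang [13] solve exact parity for two groups by optimal transport, and show that the seller prices matched pairs optimally. Lemma 1 extends that observation to pairwise TVD budgets.

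**Algorithmic fairness and transport.** Hu and Chen [8] show that stricter fairness can harm groups in classification. Generali Lince et al. [7] relate TVD-penalized regression with two groups to transport with a truncated cost. Kitagawa and Pass [10] show that multi-marginal partial transport need not be monotone in the transported mass. Our two-group proof uses the standard augmenting-path method [1].

Section 2 gives the model, Section 3 states the results, and Section 4 applies them to specific demand models. Section 5 concludes, and the Appendix contains the proofs.

## 2 MODEL

### 2.1 Problem Setup

Prices lie in $\mathcal P=[\underline p,\bar p]$, with $\underline p>0$. A *demand family* $\{D_\theta\}$ consists of smooth, positive, decreasing functions on $\mathcal P$. Type $\theta$ has revenue curve $r_\theta(p)=pD_\theta(p)$ and surplus curve $s_\theta$, where $s_\theta'=-D_\theta$. We assume the following throughout.

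**Assumption 1.** *Each $r_\theta$ has exactly one critical point $m_\theta$ in $\mathcal P$, and $r_\theta''(m_\theta)<0$. The set $M$ of these monopoly prices is a nonempty open interval.*

A *market* has $k$ groups, with $n_u\ge1$ customers in group $u$. Customer $i$ has a type $\theta_i$ and a volume $a_i>0$, and demands $a_iD_{\theta_i}$. We abbreviate the subscript $\theta_i$ to $i$. A *policy* $f$ gives each customer a probability measure $f_i$ on $\mathcal P$. Revenue, customer surplus and welfare are

$$R(f)=\sum_i a_i\int r_i\,df_i,\qquad S(f)=\sum_i a_i\int s_i\,df_i,\qquad W=R+S .$$

### 2.2 Distance Metrics and Fairness Constraint

Let $Q_u$ be the unweighted average of the $f_i$ in group $u$. The unconstrained optimum $\tilde f$ charges each customer $m_i$ and has group distributions $\tilde Q_u$. Following problems (10) and (14) of [2], for $\delta\in[0,1]$ the seller solves

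$$R_\delta=\max_f R(f)\quad\text{s.t.}\quad d(Q_u,Q_v)\le\delta\,d(\tilde Q_u,\tilde Q_v)\quad\forall u,v\in[k].\tag{1}$$

Here $d$ is either $\mathrm{TVD}(Q,Q')=\sup_Z|Q(Z)-Q'(Z)|$ or EMD, the minimum of $\mathbb E|p-p'|$ over couplings of $Q$ and $Q'$. Both are weakly lower semicontinuous, so the maximum is attained. We call a maximizer *$\delta$-optimal*. The metric is TVD unless stated otherwise.

**Definition 1 (Exchange rate).** Let $\delta'<\delta$ and $R_{\delta'}<R_\delta$. The exchange rate from a $\delta$-optimal $f$ to a $\delta'$-optimal $f'$ is

$$\frac{S(f')-S(f)}{R_\delta-R_{\delta'}}.$$

Surplus falls when the rate is below $0$, and welfare falls when it is below $1$.

**Definition 2 (Reversal).** A market has a *surplus reversal* if, for some $\delta'<\delta$, every $\delta'$-optimal policy has strictly less surplus than every $\delta$-optimal policy. A *welfare reversal* is defined likewise.

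## 3 THEORETICAL RESULTS

### 3.1 Any Number of Groups

Define

$$L_\theta(p)=r_\theta(m_\theta)-r_\theta(p),\qquad \eta_\tau=-\frac{D_\tau(m_\tau)}{r_\tau''(m_\tau)}>0 .$$

For types with $m_\theta\ne m_\tau$, let

$$K(\theta,\tau)=\frac{s_\theta(m_\tau)-s_\theta(m_\theta)-\eta_\tau\, r_\theta'(m_\tau)}{L_\theta(m_\tau)}.\tag{2}$$

Informally, $K$ is the exchange rate when a customer of type $\theta$ must share a price with a much larger customer of type $\tau$. The term with $\eta_\tau$ accounts for the small change in the larger customer's price.

**Theorem 1.** *Under Assumption 1 and the TVD constraint, the following hold.*

*(a) If $K$ is a constant $\kappa$, then in every market, for every $\delta$, every $\delta$-optimal $f$ satisfies*

$$S(f)-S(\tilde f)=\kappa\,(R_1-R_\delta).$$

*(b) If $K$ is not constant, then for every $N$ there are a three-group market with four types and degrees $\delta'<\delta$ such that $R_{\delta'}<R_\delta$ and the exchange rate is below $-N$ for all choices of optimal policies. The same holds with "above $N$" in place of "below $-N$."*

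**Corollary 1.** *No market has a surplus reversal if and only if $K$ is a constant $\kappa\ge0$. No market has a welfare reversal if and only if $K$ is a constant $\kappa\ge1$. Both statements also hold when restricted to three-group markets.*

In the construction for (b), two groups are nearly alike and the third is far from both. The third group's constraint tightens quickly and forces one customer's price to move. That move also brings the first two groups closer, which lets the seller undo another customer's move. The two revenue effects nearly cancel, but the two surplus effects do not.

### 3.2 Two Groups

A family has *rank two* if its restrictions to $M$ span a two-dimensional space. In that case $h(m_\tau)=\eta_\tau$ defines a smooth function on $M$. Moreover, there is a smooth *local rate* $\kappa(p)$ such that

$$h\,r_\theta''+(h'-\kappa)\,r_\theta'+D_\theta=0\quad\text{on }M\text{, for all }\theta.\tag{3}$$

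Lemma 2 proves these facts. It also shows that $K$ is constant exactly when the family has rank two and its local rate is constant.

**Theorem 2.** *Suppose the family satisfies Assumption 1 and has rank two. For $\alpha<\beta$ in $M$, put*

$$\kappa_\pm=\frac12\Big(\kappa(\alpha)+\kappa(\beta)\pm\int_\alpha^\beta|\kappa'(p)|\,dp\Big).$$

*Consider a two-group market with monopoly prices in $[\alpha,\beta]$, under the TVD constraint. For all $\delta'<\delta$, there are a $\delta$-optimal $f$ and a $\delta'$-optimal $f'$ with*

$$\kappa_-(R_\delta-R_{\delta'})\le S(f')-S(f)\le\kappa_+(R_\delta-R_{\delta'}).$$

*Both constants are best possible, even when $f$ and $f'$ are unique. Hence no such market has a surplus reversal if and only if $\kappa_-\ge0$, and none has a welfare reversal if and only if $\kappa_-\ge1$.*

For comparison, the surplus condition of [6, Theorem 1], which assumes concave revenue, amounts in our notation to rank two and $\kappa(p)\ge0$ for all $p$. Two groups require $\kappa_-\ge0$, which also limits the oscillation of $\kappa$. Three groups allow no variation in $\kappa$ at all.

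### 3.3 Earth Mover's Distance

**Theorem 3.** *Let $D_\theta(p)=1-p/\theta$, with every $\theta>\bar p$, and suppose Assumption 1 holds. Under the EMD constraint, in every market, $R_\delta$ is concave and differentiable on $(0,1)$. For $\delta\in(0,1)$, every $\delta$-optimal $f$ satisfies*

$$S(f)-S(\tilde f)=\tfrac32(R_1-R_\delta)+\tfrac12\,\delta\,\frac{dR_\delta}{d\delta}.$$

*The last term is positive whenever $R_\delta<R_1$. Both surplus and welfare are nonincreasing in $\delta$ on $(0,1)$.*

Under TVD the same formula holds without the last term.

## 4 APPLICATION TO DEMAND MODELS

For a function $h$, write

$$G_\theta^h(p)=s_\theta(p)-s_\theta(m_\theta)-h(p)\,r_\theta'(p).$$

Table 1 follows by differentiation. In each row, $\theta$ may range over any interval for which Assumption 1 holds, and $h(m_\tau)=\eta_\tau$. Thus $K(\theta,\tau)=G^h_\theta(m_\tau)/L_\theta(m_\tau)$, and $K$ is constant exactly when the last column is.

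| Model | $D_\theta(p)$ | $h(p)$ | $(G^h_\theta)'/L_\theta'$ |
|---|---|---|---|
| Linear | $1-p/\theta$ | $p/2$ | $3/2$ |
| Power, fixed $\gamma>0$ | $\theta-p^\gamma$ | $p/(1+\gamma)$ | $1+1/(1+\gamma)$ |
| Additive | $\theta-e^p$ | $p/(2+p)$ | $1+2/(2+p)^2$ |
| Exponential | $e^{-\theta p}$ | $p$ | $2-\theta p$ |
| Logistic, fixed $c>0$ | $\theta e^{-cp}/(1+\theta e^{-cp})$ | $1/c$ | $2D_\theta(p)-1$ |

Table 1: Surplus gained per unit of revenue lost, for five demand models

**Linear and power demand.** These families have no reversals. With linear demand, a dollar of lost revenue adds 1.50 dollars of surplus and 0.50 dollars of welfare. The power family is a case of [6, Example 1].

**Additive demand.** Take, for instance, $\mathcal P=[1,1.5]$ and $M=(1,1.5)$. This family has rank two and a decreasing local rate above $1$, so $\kappa_-=\kappa(\beta)>1$. It has no reversal with two groups, yet it has arbitrarily negative exchange rates with three.

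**Exponential demand.** If all monopoly prices lie within a factor of two, then $G_\theta^h\ge0$ on $M$. By Lemma 1, every fairness degree then gives at least the unconstrained surplus. Even so, surplus reversals occur with three groups, however short $M$ is.

**Logistic demand.** Here $G_\theta^h<L_\theta$ away from $m_\theta$. By Lemma 1, every TVD constraint that costs revenue puts welfare below its unconstrained level. It also lowers surplus if all purchase probabilities on $M$ are below $1/2$. This carries Cowan's comparisons [4, 5] over from uniform pricing to statistical parity.

The truncated log-log model of [2] has a kink at its monopoly price and is not covered by our assumptions.

## 5 CONCLUSION

Under Assumption 1, a stricter TVD constraint never harms customers in aggregate, in any market, exactly when revenue converts to surplus at one fixed nonnegative rate. This gives a continuous-price explanation of the pattern observed in [2] for linear demand, provided no customer is priced out. The pattern is not guaranteed for exponential or logistic demand.

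The three-group construction is a worst case. It uses widely different purchase volumes and the relative budgets in (1). We leave open the characterization under a common absolute budget, under EMD, and for two groups beyond rank two.

## A PRELIMINARY LEMMAS

The *loss* of a policy is $R_1-R(f)=\sum_i a_i\int L_i\,df_i$. Each $L_\theta$ strictly decreases to the left of $m_\theta$ and strictly increases to its right.

**Lemma 1.** *Under either metric, a $\delta$-optimal $f$ is supported on $J=[\min_i m_i,\max_i m_i]$. Under TVD, for every continuous $h$ on $J$,*

$$S(f)-S(\tilde f)=\sum_i a_i\int G_i^h\,df_i.\tag{4}$$

*Proof.* Applying one map to all prices cannot increase TVD. It cannot increase EMD if the map is 1-Lipschitz. Projection onto $J$ therefore preserves feasibility, and it strictly raises revenue if any mass lies outside $J$.

The interval $J$ lies in the interior of $\mathcal P$. Under TVD, the map $p\mapsto p+\varepsilon h(p)$ thus preserves feasibility for small $\varepsilon$ of either sign. Differentiating revenue at $\varepsilon=0$ gives $\sum_i a_i\int h\,r_i'\,df_i=0$, which is (4). ∎

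**Lemma 2.** *Let $V$ be the span of the $r_\theta$ on $M$.*

*(i) Under rank two, if $r\in V$ and $r'(m_\tau)=0$, then $r$ is a multiple of $r_\tau$. So a nonzero $r\in V$ has at most one critical point.*

*(ii) Under rank two, there are smooth $h$ and $\kappa$ on $M$ with $h(m_\tau)=\eta_\tau$ and $(G_\theta^h)'=\kappa L_\theta'$ for all $\theta$. The last identity is (3).*

*(iii) $K$ is constant if and only if the family has rank two and $\kappa$ is constant. The two constants then agree.*

*Proof.* (i) The functional $r\mapsto r'(m_\tau)$ is nonzero on $V$, because some type has a different monopoly price. Its kernel is therefore the line through $r_\tau$.

(ii) Let $X,Y$ be a basis of $V$. By (i), a type with $m_\tau=p$ has $r_\tau$ proportional to $Y'(p)X-X'(p)Y$. Hence $\eta_\tau$ is a smooth function $h$ of $p$ alone. The functional

$$r\mapsto -r(p)/p-h'(p)r'(p)-h(p)r''(p)$$

vanishes at $r_\tau$, so it equals $-\kappa(p)r'(p)$ for some number $\kappa(p)$. Its value at $r_\theta$ is $(G_\theta^h)'(p)$. Taking $m_\theta\ne p$ shows that $\kappa$ is smooth near $p$.

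(iii) Suppose $K\equiv\kappa$. For each $p\in M$, choose $\tau$ with $m_\tau=p$ and put $h(p)=\eta_\tau$. By (2), $G^h_\theta=\kappa L_\theta$ on $M$ for all $\theta$. Solving this identity for $h$ near $p$, using a type with $m_\theta\ne p$, shows that $h$ is smooth. Differentiating gives

$$hr_\theta''+(h'-\kappa)r_\theta'+r_\theta/p=0.$$

Since $h>0$, this equation has a two-dimensional solution space. Types with different monopoly prices are linearly independent, so the rank is exactly two. The converse follows by integrating (ii). ∎

## B PROOF OF THEOREM 1

For part (a), Lemma 2 gives $G_\theta^h=\kappa L_\theta$ on $M$, and (4) gives the claim. We now prove (b).

**Step 1: four types.** Call a pair $(\theta,\tau)$ *upward* if $m_\theta<m_\tau$ and *downward* if $m_\theta>m_\tau$. An upward pair $(\theta,\tau)$ and a downward pair $(\theta',\tau')$ *face each other* if

$$m_\theta<m_\tau<m_{\tau'}<m_{\theta'}.$$

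Since $M$ is open, any two upward pairs face a common downward pair, and every downward pair faces an upward pair. As $K$ is not constant, some facing pairs have different values of $K$.

Name them $(\theta_A,\tau_A)$ and $(\theta_B,\tau_B)$, in either order, with values $K_A\ne K_B$. Put $y_A=m_{\tau_A}$ and $y_B=m_{\tau_B}$. The order of the four prices gives

$$L_{\theta_A}(y_B)>L_{\theta_A}(y_A),\qquad L_{\theta_B}(y_A)>L_{\theta_B}(y_B).$$

**Step 2: the market.** Take an even $n\ge4$ so large that $L_{\theta_A}(y_B)>(1+\frac1n)L_{\theta_A}(y_A)$. Customer $A$ has type $\theta_A$ and volume $a_A=1/L_{\theta_A}(y_A)$. Customer $B$ has type $\theta_B$ and volume $a_B=(1+\frac1n)/L_{\theta_B}(y_B)$. A *large* customer has volume $T$ and a *small* one has volume $1/T$. Each group has $n$ customers.

- Group 1 contains $A$, $B$, and $n-2$ large customers of type $\tau_A$.
- Group 2 contains $n-1$ large customers of type $\tau_A$ and one large customer of type $\tau_B$.
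- Group 3 contains $n/2$ large and $n/2$ small customers, all of type $\tau_B$.

The unconstrained distances for the pairs $(1,2)$, $(1,3)$, $(2,3)$ are $\frac2n$, $1$, $1-\frac1n$.

Let $\delta=\frac12-\frac tn$ with $t\in\{0,\frac12\}$. Define a policy $g$ as follows. Large customers pay their monopoly prices, and small customers pay $y_A$. Customer $A$ pays $y_A$ with probability $1-t+\frac{2t}n$, and customer $B$ pays $y_B$ with probability $t$. Otherwise $A$ and $B$ pay their monopoly prices.

Under $g$ the three distances are $\frac2n\delta$, $\delta$, and $\frac12-\frac1n$. The last is at most $\frac12(1-\frac1n)^2\le\delta(1-\frac1n)$. So $g$ is feasible. For fixed $n$, its loss is

$$1+3t/n+O(1/T).\tag{5}$$

**Step 3: optimal policies.** Fix $n$ and $t$. Take any sequence $T\to\infty$ and any $\delta$-optimal policies $f^T$, and pass to a subsequence with weak limit $f$. The constraints do not depend on $T$, so $f$ satisfies them. By (5), $f$ charges each large customer its monopoly price.

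Let $\sigma=f_A+f_B$ and $Y=\{y_A,y_B\}$. Test the $(1,2)$ constraint on $Y$ and the $(1,3)$ constraint on $\{y_B\}$. This gives $2-\sigma(Y)\le2\delta$ and $\frac n2-\sigma(\{y_B\})\le n\delta$, that is,

$$\sigma(Y)\ge1+2t/n,\qquad \sigma(\{y_B\})\ge t.\tag{6}$$

Put $\chi=\mathbb 1_Y+\frac1n\mathbb 1_{\{y_B\}}$. Then $a_AL_{\theta_A}\ge\chi$, with equality only at $m_{\theta_A}$ and $y_A$. Likewise $a_BL_{\theta_B}\ge\chi$, with equality only at $m_{\theta_B}$ and $y_B$. So the loss of $f$ on $A$ and $B$ is at least $\int\chi\,d\sigma\ge1+3t/n$.

By (5), equality holds throughout, including in (6). It follows that $f_A=g_A$ and $f_B=g_B$. It also follows that the total loss of $f^T$ tends to $1+3t/n$, and that its loss on the large customers tends to zero.

**Step 4: surplus.** Apply (4) with the affine $h$ satisfying $h(y_A)=\eta_{\tau_A}$ and $h(y_B)=\eta_{\tau_B}$. For $\tau\in\{\tau_A,\tau_B\}$, both $G^h_\tau$ and its derivative vanish at $m_\tau$. Since $L_\tau''(m_\tau)>0$, we have $|G_\tau^h|\le CL_\tau$ on $\mathcal P$ for some constant $C$. The large customers' contribution to (4) therefore tends to zero. The small customers contribute $O(1/T)$. Hence

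$$S(f^T)-S(\tilde f)\to K_A\Big(1-t+\frac{2t}n\Big)+K_B\Big(1+\frac1n\Big)t.$$

The sequence was arbitrary, so the limits of loss and surplus are uniform over optimal policies. From $t=0$ to $t=\frac12$, the additional loss tends to $\frac3{2n}>0$, and the exchange rate tends to

$$\frac{n(K_B-K_A)+2K_A+K_B}{3}.$$

Choose the labels so that $K_B-K_A$ has the desired sign. Taking $n$ large and then $T$ large proves (b). ∎

Corollary 1 follows from (a) and (b), since some three-group market has $R_0<R_1$. For example, take one customer per group, with distinct monopoly prices.

## C PROOF OF THEOREM 2

### C.1 The Bounds

For a policy on $[\alpha,\beta]$, define its loss to the left of $y$ by

$$\Lambda_y(f)=\sum_i a_i\int\big[L_i(p\wedge y)-L_i(m_i\wedge y)\big]\,df_i(p).$$

Then $\Lambda_\alpha=0$, and $\Lambda_\beta$ is the total loss. We will find optimal $f,f'$ such that $F(y)=\Lambda_y(f')-\Lambda_y(f)$ satisfies

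$$0\le F(y)\le F(\beta)\quad\text{for all }y\in[\alpha,\beta].\tag{7}$$

This suffices. Indeed, the bracket above has $y$-derivative $L_i'(y)(\mathbb 1_{y<p}-\mathbb 1_{y<m_i})$ almost everywhere. So (4) and Lemma 2(ii) give

$$S(f')-S(f)=\int_\alpha^\beta\kappa\,dF=\frac{\kappa(\alpha)+\kappa(\beta)}2F(\beta)-\int_\alpha^\beta\Big(F-\frac{F(\beta)}2\Big)\kappa'\,dy,$$

where $F(\beta)=R_\delta-R_{\delta'}$.

Let $\tilde b=\mathrm{TVD}(\tilde Q_1,\tilde Q_2)$. If $\tilde b=0$ there is nothing to prove. Otherwise, first restrict prices to a finite grid $\Gamma\subset[\alpha,\beta]$ containing $\alpha$, $\beta$ and all $m_i$. Write $f\preceq f'$ if (7) holds for all $y\in\Gamma$. This relation is closed and transitive.

Let $\mathcal L(b)$ be the least loss on $\Gamma$ subject to $\mathrm{TVD}\le b$. It is the value of a linear program, so it is convex and piecewise linear. On $[0,\tilde b]$ it vanishes only at $\tilde b$. Hence it strictly decreases there, and optimal policies use their whole budget.

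**Claim.** *If $f$ is optimal on $\Gamma$ at a budget $b\in(0,\tilde b]$, then for small $\varepsilon>0$ some $f'\succeq f$ is optimal at $b-\varepsilon$.*

**Step 1: a dual solution.** Let $-\lambda<0$ be the left derivative of $\mathcal L$ at $b$. Let $g$ be optimal at a smaller budget on the same linear piece. Both $f$ and $g$ minimize $\Lambda_\beta+\lambda\,\mathrm{TVD}$.

Write $e=Q_1-Q_2$, so that $\lambda\,\mathrm{TVD}=\max_{\varphi\in[0,\lambda]^\Gamma}\sum\varphi e$. The minimax theorem gives one $\varphi$ for which both $f$ and $g$ minimize $\Lambda_\beta+\sum\varphi e$. It satisfies $\varphi=\lambda$ where $e_f>0$ and $\varphi=0$ where $e_f<0$.

For customer $i$ in group $u$, put $\ell_i=n_ua_iL_i$ and define on $M$

$$\psi_i=\min_\Gamma(\ell_i+\varphi)-\ell_i\quad(u=1),\qquad \psi_i=\ell_i-\min_\Gamma(\ell_i-\varphi)\quad(u=2).$$

On $\Gamma$ we have $\psi_i\le\varphi$ in group 1 and $\psi_i\ge\varphi$ in group 2. Both $f_i$ and $g_i$ are supported on $C_i=\{p\in\Gamma:\psi_i(p)=\varphi(p)\}$.

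**Step 2: an augmenting path.** For distinct $p,q\in C_i$, draw an arc $p\to q$ labelled $i$ in two cases: $i$ is in group 1 and $f_i(p)>0$, or $i$ is in group 2 and $f_i(q)>0$.

Let $Z$ be the set reachable from $\{e_f>0\}$. In group 1, $f_i(Z)>0$ implies $C_i\subset Z$, so $g_i(Z)\ge f_i(Z)$. In group 2, $g_i(Z)>0$ implies $f_i(Z)=1$, so $g_i(Z)\le f_i(Z)$. If $Z$ missed $\{e_f<0\}$, we would have $e_g(Z)\ge e_f(Z)=b$, contradicting the choice of $g$.

So there is a path from $\{e_f>0\}$ to $\{e_f<0\}$. Take one with the fewest arcs, and call its ends $p_{\rm start}$ and $p_{\rm end}$. Two of its arcs from the same group have different functions $\psi$. Otherwise a single arc would join the tail of the earlier to the head of the later, shortening the path.

For each arc $p\to q$ on the path, change the policy of its label. In group 1, move probability $n_1\varepsilon$ from $p$ to $q$. In group 2, move probability $n_2\varepsilon$ from $q$ to $p$. For small $\varepsilon$, the resulting policy $f'$ has TVD $b-\varepsilon$. Also $\Lambda_y(f')-\Lambda_y(f)=\varepsilon H(y)$, where

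$$H(y)=\sum_{p\to q}\big[\psi(p\wedge y)-\psi(q\wedge y)\big]=\lambda\mathbb 1_{p_{\rm start}\le y}+\sum_{p\to q}\psi(y)\big(\mathbb 1_{p>y}-\mathbb 1_{q>y}\big).\tag{8}$$

Here $\psi$ is the function of the arc's label. The second equality follows by telescoping, since $\psi=\varphi$ at both ends of each arc. In particular $H(\beta)=\lambda$, so $f'$ is optimal. It remains to show $0\le H\le\lambda$ on $\Gamma$.

**Step 3: the path does not cross itself.** For two arcs of the same group, $\psi_i-\psi_j$ is a constant plus an element of $V$, and is not identically zero. By Lemma 2(i), it is either a nonzero constant or strictly monotone on each side of one point. Therefore:

$(*)$ The values of $\psi_i-\psi_j$ at four increasing points cannot alternate between $\ge0$ and $\le0$.

Draw the path's group 1 arcs as semicircles below the price axis, and its group 2 arcs as semicircles above it. For two arcs of one group, $\psi_i-\psi_j$ has one weak sign at the ends of the first and the opposite weak sign at the ends of the second. By $(*)$ their ends do not interleave, so the semicircles do not cross.

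Strictly between the ends of a group 2 arc, $\psi$ is below the larger of its end values, so $\psi<\lambda$. Since $\psi(p_{\rm start})\ge\lambda$, no such arc passes over $p_{\rm start}$. Symmetrically, no group 1 arc passes under $p_{\rm end}$. Add a vertical ray descending to $p_{\rm start}$ and another descending from $p_{\rm end}$. The result is a simple curve, which separates the plane into two regions.

**Step 4: an alternating sum.** Fix $y\in\Gamma$ and take a vertical line just to its right. From top to bottom, the line meets nested group 2 arcs from outermost to innermost, and then nested group 1 arcs from innermost to outermost. Let $v_1,v_2,\dots$ be their values $\psi(y)$ in this order. We show that

$$\lambda\ge v_1\ge v_2\ge\dots\ge0.\tag{9}$$

In group 1, let an outer arc $i$ have ends $z_1,z_4$ and an inner arc $j$ have ends $z_2,z_3$, with $z_1\le z_2\le y<z_3\le z_4$. The difference $\psi_i-\psi_j$ is nonnegative at $z_1,z_4$ and nonpositive at $z_2,z_3$. Suppose it is positive at $y$. Then $z_2<y$, and since the arcs share at most one end, one of $(z_1,z_2,y,z_3)$ and $(z_2,y,z_3,z_4)$ violates $(*)$. So $\psi_i(y)\le\psi_j(y)$.

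Every group 1 value is at most $\varphi(y)$. It is also at least the smaller end value of its arc, which is nonnegative. The symmetric statements for group 2 complete the proof of (9).

Because the curve separates the plane, successive crossings of the line alternate in direction. If $p_{\rm start}\le y$, the top of the line is to the right of the initial ray, and the topmost crossing goes rightward. Otherwise the topmost crossing goes leftward. By (8), $H(y)$ equals $\lambda-v_1+v_2-\cdots$ in the first case and $v_1-v_2+\cdots$ in the second. Both lie in $[0,\lambda]$ by (9). This proves the Claim.

**Step 5: conclusion.** Fix $f$ optimal on $\Gamma$ at budget $\delta\tilde b$. Consider the budgets in $[\delta'\tilde b,\delta\tilde b]$ that have an optimal policy $f'\succeq f$. They form a nonempty closed set. By the Claim and transitivity, its minimum is $\delta'\tilde b$.

Now take nested grids with mesh tending to zero, and a weak subsequential limit of the pairs $(f,f')$. Both limits are feasible for (1). They are optimal, because rounding an optimal policy of (1) to the grid preserves feasibility and changes its loss by $o(1)$. Continuity of $\Lambda_y(f)$ in $y$ and $f$ gives (7). ∎

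### C.2 Sharpness

**Step 1: coordinates.** Take types whose revenue curves $r_-$ and $r_+$ peak below $\alpha$ and above $\beta$, respectively. On $[\alpha,\beta]$, put $\mu=r_+'-r_-'>0$ and $\xi=-r_-'/\mu\in(0,1)$.

For $m\in[\alpha,\beta]$, the positive function $(1-\xi(m))r_-+\xi(m)r_+$ has derivative $\mu(p)(\xi(m)-\xi(p))$. By Lemma 2(i), it equals $ar_\tau$ on $M$, for some $a>0$ and a type with $m_\tau=m$. Its second derivative at $m$ is negative, so $\xi'>0$.

Use $x=\xi(p)\in[x_-,x_+]$ as the price coordinate, and regard $\kappa$ and $\nu=\mu/\xi'>0$ as functions of $x$. For every point $x_j$ there is then a customer with

$$a_jL_j(x)=\int_{x_j}^x(z-x_j)\,\nu(z)\,dz.$$

**Step 2: a chain of customers.** Take such customers at $x_0<\dots<x_{2n-1}$, with even indices in group 1 and odd indices in group 2. The unconstrained TVD is $1$. Define

$$w(z)=(-1)^j\min(z-x_j,\ x_{j+1}-z)\ \text{ on }[x_j,x_{j+1}],\qquad \Phi(x)=\int_{x_0}^xw\nu,\qquad\lambda=\Phi(x_{2n-1}).$$

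Suppose that

$$0<\Phi<\lambda\quad\text{on }(x_0,x_{2n-1}).\tag{10}$$

The *cell* of $j$ is the set of points of $[x_0,x_{2n-1}]$ for which $x_j$ is a nearest customer. On this cell $(-1)^jw(z)=z-x_j$, and outside it $|w(z)|<|z-x_j|$. Hence

$$a_jL_j(x)\ge(-1)^j\big(\Phi(x)-\Phi(x_j)\big),$$

with equality exactly on the cell. By Lemma 1 we need only consider policies on $[x_0,x_{2n-1}]$. Summing, every feasible such policy has loss at least

$$C+n\int\Phi\,d(Q_1-Q_2)\ge C-n\lambda\delta,\qquad C=-\sum_j(-1)^j\Phi(x_j).$$

By (10), the loss equals $C-n\lambda\delta$ exactly when every customer stays in its cell and $Q_1-Q_2$ consists of mass $\delta$ at $x_0$ and mass $-\delta$ at $x_{2n-1}$.

Adjacent cells meet only at midpoints. Working from left to right, these conditions determine exactly one policy in each of two cases.

- At $\delta=0$, the pairs $(0,1),(2,3),\dots$ are priced at their midpoints.
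- At $\delta=1/n$, the pairs $(1,2),(3,4),\dots$ are priced at their midpoints, and the two end customers pay their monopoly prices.

These policies are therefore the unique optima. The pair $(j,j+1)$ contributes $\int_{x_j}^{x_{j+1}}|w|\nu$ to the loss and $\int_{x_j}^{x_{j+1}}\kappa|w|\nu$ to (4). So the exchange rate from $1/n$ to $0$ is $\lambda^{-1}\int\kappa\,d\Phi$.

**Step 3: choosing the chain.** Let $U\in C^1[x_-,x_+]$ satisfy $U(x_-)=0$, $U(x_+)=1$, $0<U<1$ in between, and $U'>0$ at both ends. Fix $\varepsilon>0$ with $\varepsilon|U'|/\nu<1/2$. Put $\Delta=(x_+-x_-)/n$ and, for $0\le j<n$,

$$x_{2j}=x_-+j\Delta,\qquad x_{2j+1}=x_{2j}+\Delta\Big(\frac12+\varepsilon\frac{U'(x_{2j})}{\nu(x_{2j})}\Big).$$

Uniformly in $j$,

$$\int_{x_j}^{x_{j+1}}|w|\nu=\tfrac14\nu(x_j)(x_{j+1}-x_j)^2+o(\Delta^2).$$

So each rise of $\Phi$ exceeds either adjacent fall by $\frac12\varepsilon U'(x_{2j})\Delta^2+o(\Delta^2)$. Summing gives $\sup|\Phi/\lambda-U|\to0$ as $n\to\infty$.

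For large $n$, this gives (10) away from the ends. Near the ends $U'>0$, so successive local minima of $\Phi$ increase, as do successive local maxima. This gives (10) there as well.

Integrating by parts, the exchange rate tends to $\kappa(x_+)-\int U\,d\kappa$. Admissible functions $U$ approximate in $L^1$ the indicator of $\{\kappa'>0\}$, and also the indicator of $\{\kappa'<0\}$. The corresponding limits are $\kappa_-$ and $\kappa_+$. ∎

## D PROOF OF THEOREM 3

EMD is jointly convex, so $R_\delta$ is concave. Let $f$ be $\delta$-optimal with $0<\delta<1$. By Lemma 1, multiplying all its prices by $\sigma$ near $1$ gives a policy $f^\sigma$ on $\mathcal P$. This multiplies every EMD by $\sigma$. Hence $R_{\sigma\delta}\ge R(f^\sigma)$, with equality at $\sigma=1$.

A concave function touched from below by a differentiable function is differentiable at the point of contact, with the same derivative. Writing $R'_\delta=dR_\delta/d\delta$, we get

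$$\delta R_\delta'=\sum_i a_i\int p\,r_i'(p)\,df_i(p).$$

The linear row of Table 1 gives $s_i(p)-s_i(m_i)=\frac32L_i(p)+\frac12p\,r_i'(p)$. Integrating and summing proves the formula. Concavity gives $R'_\delta\ge(R_1-R_\delta)/(1-\delta)$, which proves the positivity claim.

Finally, $W(f)-W(\tilde f)=\frac12(R_1-R_\delta+\delta R'_\delta)$. For $0<\delta'<\delta<1$, concavity gives

$$R_\delta-R_{\delta'}\ge(\delta-\delta')R'_\delta\quad\text{and}\quad \delta'R'_{\delta'}\ge\delta'R'_\delta.$$

Adding these shows that welfare at $\delta'$ is at least welfare at $\delta$. Since $R_{\delta'}\le R_\delta$, the same holds for surplus. ∎
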